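# Minimum Peak Age of Information under Arbitrary Networks of Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a source that sends status updates to a destination through an arbitrary finite network of $m$ independent exponential servers, each carrying one packet at a time. Let $\Delta^*$ be the minimum mean age of information (AoI), and let $\sigma$ be the standard deviation of the age under the preemptive policy that attains it. We prove that the minimum mean peak AoI (PAoI) over all policies satisfies $\Delta^*\le\mathcal A^*\le\min\{2\Delta^*,\ \Delta^*+\sqrt3\,\sigma\}$. The lower bound holds even for policies that know the future. The upper bound is met by preemption with a single packet deadline. Without the deadline, the worst-case ratio of the preemptive policy's mean PAoI to the optimum is $(\frac12+o(1))\ln m$. The main tool is a new inequality for random flows: in an acyclic network with independent Poisson capacities, the maximum flow is stochastically dominated by the Poisson variable that has the same probability of being zero.

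## I. Introduction

The mean AoI averages the age at a destination over time [1]. The mean PAoI averages it over the instants just before fresh updates arrive [2]. This difference matters in a network, because a policy determines those instants. It may discard unlucky packets, or release many packets in a favorable period, and so change its mean PAoI in ways that a time average does not register. Two basic questions follow. How small can the mean PAoI be in a given network? Does the policy that minimizes the mean AoI come close? We answer both for every topology when service is memoryless.

*Related works:* Sinha, Singhvi, Mankar and Dhillon [3] derived recursions for the mean PAoI of bufferless exponential servers in tandem, under a preemptive and a non-preemptive policy. Their comparison of two policies on one topology is our starting point.

For general topologies, the existing theory mainly concerns the age at a fixed time. Bedewy, Sun and Shroff [4] proved that the preemptive last-generated, first-served (LGFS) policy stochastically minimizes the age process when links are exponential. Its moments and distribution have been studied through stochastic hybrid systems [5]–[7]. Maranzatto and Michelen [8] identified its distribution with that of a shortest-path length. Average peak age is listed in [4] among the monotone functionals of the age process. However, an ordering of sample paths does not order long-run averages taken at policy-dependent instants, and we quantify how far this can fail. Nor is the mean PAoI of a system always at least its mean AoI; see, for example, [9]. Packet deadlines were studied for single queues in [10].

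Our lower bound requires counting disjoint routes. The van den Berg–Kesten (BK) inequality [11] gives a geometric tail for this count, which would yield only the median age as a lower bound. Extensions of BK to many events [12] and estimates of its gap [13] are known. We know of no earlier Poisson bound in terms of the connection probability alone. Our proof uses the conditional correlation inequalities of van den Berg, Häggström and Kahn [14]. It also adapts an idea from the volume formulas for generalized permutohedra and matroids [15]–[17].

*Contributions:* Theorem 1 is the Poisson domination of the maximum flow in acyclic networks. Theorem 2 applies it to networks of independent exponential links, which may contain cycles. It shows that no policy has a mean PAoI below the $(1-1/e)$-quantile of a shortest-path length, and that this quantile is at least $\Delta^*$. A local deadline policy comes within a factor $e/(e-1)$ of the quantile and satisfies the upper bounds in the abstract. Theorem 3 shows that, in the same model, plain preemptive LGFS is within a factor $\frac12\ln m+4$ of optimal, and that the constant $\frac12$ cannot be improved.

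## II. System Model

The network is a finite directed graph with $m$ links, a source $0$, and a destination $d\ne0$ reachable from $0$. Link $e$ has an independent Poisson clock of rate $\mu_e>0$, defined on the whole time axis. At each *tick* of link $(u,v)$, at most one packet held by $u$ is copied to $v$. The source may create a time-stamped packet at any time $t\ge0$.

A *policy* is any rule for creating, storing, discarding and sending packets. It may know all future ticks. Letting each service end at the next tick of its link gives independent exponential service times, so the model covers preemptive and non-preemptive queues with any buffers. As in [3], Poisson generation at rate $\lambda$ is represented by a first link of rate $\lambda$ out of a virtual source.

An *update* is the delivery to $d$ of a packet fresher than all earlier ones. Let the $k$-th update be created at $s_k$ and delivered at $t_k$, with $s_0=t_0=0$. Its delay is $T_k=t_k-s_k$, and the peak preceding it is $A_k=t_k-s_{k-1}$. Thus
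$$\sum_{k=1}^K A_k=t_K+\sum_{k=1}^{K-1}T_k. \tag{1}$$
The mean PAoI of a policy is $\bar{\mathcal A}=\liminf_{K}K^{-1}\sum_{k\le K}A_k$, taken as $\infty$ if there are finitely many updates. Let $\mathcal A^*$ be the infimum of $\mathbb E\bar{\mathcal A}$ over all policies.

A *route* is a sequence of ticks, at increasing times, along a directed path from $0$ to $d$. Under preemptive LGFS, every tick carries the freshest available packet. The age at time $t$ is then the length of the shortest interval ending at $t$ that contains a route, and no policy has a smaller age.

Give the links independent $\mathrm{Exp}(\mu_e)$ lengths, and let $X$ be the shortest-path distance from $0$ to $d$. By [8, Theorem 2],
$$\mathbb P(\text{no route in }[0,x])=\mathbb P(X>x)=:\bar F(x). \tag{2}$$
Hence $\Delta^*=\mathbb EX$ and $\sigma^2=\operatorname{Var}X$. Write $F=1-\bar F$, $f=F'$, $H=-\ln\bar F$ and $h=H'$. The variable $X$ is the absorption time of a finite Markov chain, whose state is the set of nodes reached. So these functions are smooth, $\bar F$ decays exponentially, and $h\le\sum_e\mu_e$.

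We transfer results from finite graphs by *time expansion*. Partition an interval into slots and create a vertex $(v,i)$ for each node and slot boundary. Join $(v,i)$ to $(v,i+1)$ by a holding edge of infinite capacity. Join $(u,i)$ to $(v,i+1)$ by one unit arrow for each tick of $(u,v)$ in that slot. This graph is acyclic. As the mesh tends to zero, its paths represent all routes with probability tending to one.

We use two facts about independent bond percolation on a finite directed graph. Let $R_Y$ be the event that a fixed vertex $o$ has no open path to the set $Y\not\ni o$.

- **(B1)** $\mathbb P(R_Y)\mathbb P(R_{Y'})\le\mathbb P(R_{Y\cup Y'})\mathbb P(R_{Y\cap Y'})$ [14, (17)].
- **(B2)** Given $R_Y$, any two increasing functions of the open cluster of $o$ are positively correlated [14, Theorem 3.2].

## III. Maximum Flow under Poisson Capacities

In this section we compare a random flow with a Poisson variable. We reveal the edges one at a time, and replace the unrevealed part by a Poisson system with the same connection probabilities. That system may need negative intensities. We therefore begin by showing that the particular probabilities we use remain nonnegative.

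Let $S$ be a finite set. Call a set function $\psi$ on $S$ *admissible* if it is nondecreasing and submodular, with $\psi(\emptyset)=0$. By Möbius inversion, there are unique real numbers $\nu_Z$, indexed by the nonempty $Z\subseteq S$, such that
$$\psi(Y)=\sum_{Z:\,Z\cap Y\ne\emptyset}\nu_Z .$$
A *configuration* $\omega$ is a finite multiset of nonempty subsets of $S$, called *points*. If $Z$ has multiplicity $\omega_Z$, give $\omega$ the weight
$$\mathsf P_\psi(\omega)=\prod_Z e^{-\nu_Z}\frac{\nu_Z^{\omega_Z}}{\omega_Z!}.$$
This is an absolutely summable signed product measure of total mass one. Write $\mathsf E_\psi$ for summation against it. The usual Poisson identities are identities of power series, so they remain valid. Sums of coordinates have Poisson weights, and for bounded $g$,
$$\partial_{\nu_Z}\mathsf E_\psi g(\omega)=\mathsf E_\psi[g(\omega+Z)-g(\omega)],\qquad \mathsf E_\psi[\omega_Zg(\omega)]=\nu_Z\mathsf E_\psi g(\omega+Z). \tag{3}$$
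Let $|\omega|$ be the number of points, $\omega(Y)$ the number meeting $Y$, and $\omega[C]$ the number contained in $C$.

For $B\subseteq S$, call the points contained in $B$ *inner*. Call the other points *outer*, and replace each by its trace on $B^c$. The inner and outer configurations are independent. They correspond to the admissible functions
$$\psi_B(Y)=\psi(Y\cup B^c)-\psi(B^c)\quad(Y\subseteq B),\qquad \psi^B(Y)=\psi(Y)\quad(Y\subseteq B^c).$$

Throughout, $r$ is an integer-valued submodular function on $S$ with $r(\emptyset)=0$. Let $r_B$ be its restriction to subsets of $B$, and put $r^B(Y)=r(B\cup Y)-r(B)$ for $Y\subseteq B^c$. The *slack* $\phi(C)=r(C)-\omega[C]$ is submodular. Call $\omega$ *$r$-sparse* if $\phi(C)\ge1$ for every nonempty $C$, and define
$$w_j(r,\psi)=\mathsf P_\psi(|\omega|=j,\ \omega\text{ is }r\text{-sparse}),$$
with $w_j=0$ for $j<0$.

Sparseness is the "dragon marriage" condition of [15], [17]. The next lemma is a form of the positivity of the associated volumes, for which we give a direct proof.

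**Lemma 1.** *If $\psi$ is admissible, then $w_j(r,\psi)\ge0$.*

*Proof.* We use induction on $j$, for all $S,r,\psi$ together. The case $j=0$ is clear.

For sparse $\omega$, call $C$ *tight* if $\phi(C)=1$. By submodularity, the union of two intersecting tight sets is tight. The maximal tight sets are therefore disjoint. Moreover, $\omega+Z$ is sparse exactly when $\omega$ is sparse and $Z$ lies in none of them. Since $\sum_{Z\subseteq B}\nu_Z=\psi(S)-\psi(B^c)$, (3) gives
$$jw_j=\mathsf E_\psi\Big[\mathbf 1\{|\omega|=j-1,\ \text{sparse}\}\Big(\psi(S)-\sum_{B\text{ maximal tight}}\big(\psi(S)-\psi(B^c)\big)\Big)\Big].$$

Label $S$ as $\{1,\dots,n\}$. Put $y_i=\psi(\{1,\dots,i\})-\psi(\{1,\dots,i-1\})\ge0$ and $y(Y)=\sum_{i\in Y}y_i$. Then $y(S)=\psi(S)$, and $y(Y)\le\psi(Y)$ by submodularity. The expression in large parentheses equals
$$\sum_{i\text{ in no tight set}}y_i+\sum_{B\text{ maximal tight}}\big(\psi(B^c)-y(B^c)\big).$$
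All coefficients here are nonnegative, so it remains to check the weights of two kinds of events.

First, $\omega$ is sparse with $i$ in no tight set exactly when it is sparse for $r'(C)=r(C)-\mathbf 1\{i\in C\}$. Together with $|\omega|=j-1$, this event has weight $w_{j-1}(r',\psi)\ge0$.

Second, $\omega$ is sparse with $B$ maximal tight exactly when the inner points number $r(B)-1$ and are $r_B$-sparse, and the outer points are $r^B$-sparse. Indeed, the outer condition says that $\phi(C)>\phi(B)$ for all $C\supsetneq B$, so necessity is clear. For sufficiency, use
$$\phi(C)\ge\phi(C\cap B)+\phi(C\cup B)-\phi(B). \tag{4}$$
The right side is at least $1+1-1$ if $C$ meets $B$, and at least $0+2-1$ if $C$ is nonempty and misses $B$. Together with $|\omega|=j-1$, this event has weight $w_{r(B)-1}(r_B,\psi_B)\,w_{j-r(B)}(r^B,\psi^B)$. Either one index is negative or both are below $j$, so the weight is nonnegative. ∎

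From now on assume also that $r\ge0$. Define the minimum cut
$$\rho(\omega)=\min_{C\subseteq S}\{r(C)+\omega(C^c)\}=|\omega|+\min_C\phi(C).$$
The minimizers are closed under union, so there is a largest one, $B(\omega)$. Put
$$Q_k(r,\psi)=\mathsf P_\psi(\rho\ge k),\qquad p_k(B)=\mathsf P_\psi(\rho=k,\ B(\omega)=B).$$
Adding a point $Z$ raises $\rho$ by one if $Z\not\subseteq B(\omega)$, and otherwise leaves it unchanged. By (3), along any differentiable path $\psi_t$,
$$\frac{d}{dt}Q_{k+1}(r,\psi_t)=\sum_Bp_k(B)\,\frac{d}{dt}\psi_t(B^c). \tag{5}$$

**Lemma 2.** *If $\psi$ is admissible, then*
$$p_k(B)=Q_{r(B)}(r_B,\psi_B)\;w_{k-r(B)}(r^B,\psi^B)\ge0. \tag{6}$$
*If $\psi_1\le\psi_2$ are admissible, then $Q_k(r,\psi_1)\le Q_k(r,\psi_2)$.*

*Proof.* By (4), $B(\omega)=B$ exactly when $\phi(C)\ge\phi(B)$ for all $C\subseteq B$ and $\phi(C)>\phi(B)$ for all $C\supsetneq B$. The first condition says that the inner system has minimum cut $r(B)$, its largest possible value. The second says that the outer points are $r^B$-sparse. In that case $\rho$ is $r(B)$ plus the number of outer points. This proves the identity.

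For the sign, use induction on $k$ over all systems. We have $Q_0=1$, and $Q_l(r,0)=0$ for $l\ge1$. Suppose that $p_j\ge0$ for all $j<k$. Integrating (5) along $t\psi$ gives $Q_l\ge0$ for all $l\le k$. Only sets with $r(B)\le k$ contribute to (6), so Lemma 1 gives $p_k\ge0$.

The last assertion follows from (5) along the segment from $\psi_1$ to $\psi_2$. ∎

Next, we bound the effect of one additional arrow.

**Lemma 3.** *Let $\psi$ be admissible and $u\ne v$. Suppose that $r(C\cup\{v\})\ge r(C)$ for all $C$. Put $r^+(C)=r(C)+\mathbf 1\{u\notin C,\ v\in C\}$ and $\delta_B=\psi(B^c\cup\{v\})-\psi(B^c)$. Then*
$$Q_{k+1}(r^+,\psi)-Q_{k+1}(r,\psi)\le\sum_{B\not\ni u}p_k(B)\,(1-e^{-\delta_B}).$$

*Proof.* Replacing $r$ by $r^+$ raises $\rho$, by one, exactly when every minimizer omits $u$ and contains $v$. As in Lemma 2, the left side therefore equals
$$\sum_{B\not\ni u,\ B\ni v}\kappa_B\,w_{k-r(B)}(r^B,\psi^B),$$
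where
$$\kappa_B=\mathsf P_{\psi_B}\big(r(C)+\omega(B\setminus C)\ge r(B)+\mathbf 1\{v\notin C\}\text{ for all }C\subseteq B\big).$$
By Lemma 1 and (6), it suffices to show that $\kappa_B\le Q_{r(B)}(r_B,\psi_B)(1-e^{-\delta_B})$.

Adjoin an element $*$ to $B$, and put $\hat r(C)=r(C\setminus\{*\})+\mathbf 1\{*\in C\}$. Extend $\psi_B$ in two ways. For $Y\subseteq B$, set
$$\psi_1(Y\cup\{*\})=\psi_B(Y\cup\{v\}),\qquad \psi_2(Y\cup\{*\})=\psi_B(Y)+\delta_B.$$
Both extensions are admissible. Also $\psi_1\le\psi_2$, because $\psi_B(\{v\})=\delta_B$.

Under $\psi_1$, a point contains $*$ exactly when it contains $v$. The minimum cut for $\hat r$ is then at least $r(B)+1$ exactly when, for all $C\subseteq B$,
$$r(C)+\omega(B\setminus C)\ge r(B)\quad\text{and}\quad r(C)+\omega((B\setminus C)\cup\{v\})\ge r(B)+1.$$
If $v\in C$, the second condition follows from the one for $C\setminus\{v\}$, by the hypothesis on $r$. Hence $\kappa_B=Q_{r(B)+1}(\hat r,\psi_1)$.

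Under $\psi_2$, the only points containing $*$ are singletons, and their number is an independent Poisson variable of mean $\delta_B$. Hence
$$Q_{r(B)+1}(\hat r,\psi_2)=Q_{r(B)}(r_B,\psi_B)(1-e^{-\delta_B}).$$
The monotonicity in Lemma 2 completes the proof. ∎

Combining these lemmas gives the flow inequality.

**Theorem 1.** *Let each edge $e$ of a finite directed acyclic graph have an independent Poisson capacity of finite mean $\lambda_e$. Let $M$ be the maximum flow from a vertex $o$ to a vertex $d\ne o$. If $\Pi$ is Poisson with mean $-\ln\mathbb P(M=0)$, then*
$$\mathbb P(M\ge k)\le\mathbb P(\Pi\ge k)\qquad\text{for all }k\ge1.$$

*Proof.* Regard a capacity as a number of unit arrows. Delete the edges out of $d$, let $S$ be the set of vertices other than $d$, and fix $k$. Reveal the edges within $S$ one at a time, in topological order of their tails. Each edge is revealed continuously: at stage $t\in[0,\lambda_e]$, a Poisson$(t)$ number of its arrows is revealed, and intensity $\lambda_e-t$ remains. Edges into $d$ are never revealed.

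At each stage define
$$r(C)=k\,\mathbf 1\{o\in C\}+\#\{\text{revealed arrows from }S\setminus C\text{ into }C\},$$
$$\psi(Y)=-\ln\mathbb P(\text{no path of unrevealed arrows leads from }Y\text{ to }d).$$
The random function $r$ is nonnegative and submodular. The deterministic function $\psi$ is admissible, by (B1) applied to the reversed graph. We claim that $\mathbb E\,Q_k(r,\psi)$ never increases.

Suppose that $(u,v)$ is being revealed. No revealed arrow leaves $v$, so Lemma 3 applies. No unrevealed arrow enters $u$, so $\psi(Y)$ is constant if $u\notin Y$. If $u\in Y$, an extra arrow on $(u,v)$ has the same effect as adding $v$ to $Y$. Therefore
$$\frac{d}{dt}\psi(Y)=-\mathbf 1\{u\in Y\}\big(1-e^{-(\psi(Y\cup\{v\})-\psi(Y))}\big).$$
Arrows are revealed at rate one, so (5) and Lemma 3 give
$$\frac{d}{dt}\mathbb E\,Q_k(r,\psi)=\mathbb E\Big[Q_k(r^+,\psi)-Q_k(r,\psi)-\sum_{B\not\ni u}p_{k-1}(B)(1-e^{-\delta_B})\Big]\le0.$$
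Differentiation under the expectation is justified because the total variation of $\mathsf P_\psi$ is bounded along the path, independently of $r$.

At the start, $\rho=\min\{k,\omega(\{o\})\}$, and $\omega(\{o\})$ is Poisson with mean $\psi(\{o\})=-\ln\mathbb P(M=0)$. So the initial value is $\mathbb P(\Pi\ge k)$.

At the end, the points are singletons with nonnegative intensities, and they represent the arrows into $d$. By the max-flow min-cut theorem, $\rho$ is distributed as $\min\{k,M\}$. So the final value is $\mathbb P(M\ge k)$. ∎

Equality holds for parallel edges from $o$ to $d$. We now return to the network of Section II. Let $M(a,b)$ be the maximum number of routes in $[a,b]$ of which no two share a tick.

**Corollary 1.** *For every $x\ge0$, $\mathbb E\,M(0,x)\le H(x)$.*

*Proof.* Apply Theorem 1 to the time expansion, giving the holding edges Poisson capacities of mean $L$. Let $L\to\infty$, and then let the mesh tend to zero. The flows are bounded by the total number of ticks and converge in probability to $M(0,x)$. Now use (2). ∎

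## IV. Peak Age under Arbitrary Policies

In this section we bound $\mathcal A^*$ from both sides. We first describe the updates of stationary preemptive LGFS. Their intervals $[s_k,t_k]$ are exactly the minimal intervals that contain a route. They form a stationary ergodic marked point process, since they are a translation-equivariant function of the clocks.

Let $\theta$ be the rate of these updates, and let $\Lambda(x)$ be the rate of those with delay at most $x$. Put
$$\Phi(x)=\int_0^x\Lambda(y)\,dy=\mathbb E\,\#\{k:[s_k,t_k]\subseteq[0,x]\}.$$
The function $\Phi$ is convex and $\Phi(0)=0$. Distinct updates use disjoint routes, so $\Phi\le H$ by Corollary 1.

**Lemma 4.** *The function $H$ is convex, and $f\le\Lambda$. As measures on $(0,\infty)$,*
$$d\Lambda(x)\le\bar F(x)\,h'(x)\,dx. \tag{7}$$

*Proof.* If the age at time $0$ lies in $(x,x+\varepsilon]$, then some update has $s_k\in[-x-\varepsilon,-x)$ and $T_k\le x+\varepsilon$. Hence $F(x+\varepsilon)-F(x)\le\varepsilon\Lambda(x+\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $f\le\Lambda$.

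Take $a<a'<b<b'$ with $a'-a=b'-b=\varepsilon$ and $b-a'=x$. Let $D(a,b)$ be the event that $[a,b]$ contains no route.

In the time expansion, condition on $D(a',b)$ and consider the open cluster of $(0,a')$. The indicator of $D(a',b')$ is a decreasing function of this cluster. A path from $(0,a)$ to $(d,b)$ must avoid the cluster, so the conditional probability of $D(a,b)$ given the cluster is an increasing function of it. Both events are contained in $D(a',b)$. By (B2) and passage to the limit,
$$\bar F(x+2\varepsilon)\le J:=\mathbb P\big(D(a,b)\cap D(a',b')\big)\le\frac{\bar F(x+\varepsilon)^2}{\bar F(x)}. \tag{8}$$
The left inequality holds because $D(a,b')$ implies both events. Thus $H$ is convex.

The expected number of updates with $s_k\in[a,a')$ and $t_k\in(b,b']$ is $\Phi(x+2\varepsilon)-2\Phi(x+\varepsilon)+\Phi(x)$. Let $n_1$ count the ticks of links out of $0$ in $[a,a')$, and let $n_2$ count the ticks of links into $d$ in $(b,b']$. There are at most $n_1n_2$ such updates, and the event $n_1n_2\ge2$ contributes $O(\varepsilon^3)$ to their expected number.

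If $n_1=n_2=1$ and such an update exists, then by minimality $D(a,b)$ and $D(a',b')$ occur while $D(a,b')$ does not. By (8), locally uniformly in $x$,
$$\Phi(x+2\varepsilon)-2\Phi(x+\varepsilon)+\Phi(x)\le J-\bar F(x+2\varepsilon)+O(\varepsilon^3)\le\varepsilon^2\bar F(x)h'(x)+O(\varepsilon^3).$$
Divide by $\varepsilon^2$, integrate against a nonnegative smooth test function, and let $\varepsilon\downarrow0$ to obtain (7). ∎

Define $q$ by $H(q)=1$, so that $q$ is the $(1-1/e)$-quantile of $X$. Since $H(X)$ is a unit exponential variable, Jensen's inequality gives $H(\mathbb EX)\le1$. Therefore
$$\Delta^*\le q, \tag{9}$$
with equality only if $H$ is linear, that is, only if $X$ is exponential.

**Lemma 5.** *Almost surely, every policy has $\bar{\mathcal A}\ge q$.*

*Proof.* Fix $0<x<q$ and a policy with infinitely many updates. Its updates are distinct packets, and each tick carries only one packet. So at most $M(u,u+x)$ updates satisfy $[s_k,t_k]\subseteq[u,u+x]$. For the $k$-th update, the set of such $u$ has length $(x-T_k)_+$. Integrating over $u$,
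$$\sum_{k\le K}(x-T_k)_+\le\int_{-x}^{t_K}M(u,u+x)\,du.$$

By the ergodic theorem, the right side is $(\mathbb E M(0,x)+o(1))\,t_K$, outside a null set that does not depend on the policy. By Corollary 1, $\mathbb EM(0,x)\le H(x)<1$. For all large $K$, (1) therefore gives
$$\sum_{k\le K}A_k\ge t_K+(K-1)x-\sum_{k\le K}(x-T_k)_+\ge(K-1)x.$$
Let $K\to\infty$, and then let $x\uparrow q$ along a sequence. ∎

For the upper bound, consider the *deadline policy*. It runs preemptive LGFS, except that nodes discard any packet whose age exceeds $\tau$. Choose $\tau$ as the unique solution of $\Phi(\tau)=1$.

**Lemma 6.** *The deadline policy has $\bar{\mathcal A}=\tau$ almost surely, and*
$$\tau\le\min\Big\{\frac{e}{e-1}\,q,\ \ 2\Delta^*,\ \ \Delta^*+\sqrt3\,\sigma\Big\}.$$

*Proof.* By induction over ticks, each node holds the same packet as under LGFS whenever that packet has age at most $\tau$, and otherwise holds no usable packet. The updates are thus the LGFS updates with $T_k\le\tau$. By (1) and the ergodic theorem,
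$$\bar{\mathcal A}=\frac{1+\int_{[0,\tau]}x\,d\Lambda(x)}{\Lambda(\tau)}=\tau+\frac{1-\Phi(\tau)}{\Lambda(\tau)}=\tau.$$

Lemma 4 and convexity give $F(x)\le\Phi(x)\le x/\tau$ on $[0,\tau]$. Since $q\le\tau$ by Lemma 5, taking $x=q$ proves the first bound. The second follows from
$$\mathbb EX\ge\int_0^\tau(1-x/\tau)\,dx=\tau/2.$$

For the third, put $W=(\tau-X)_+$. On $(0,\tau)$, the density of $W$ is at most $\Lambda(\tau-y)$. This bound is a nonincreasing probability density in $y$, and hence a mixture of uniform densities on intervals $[0,\ell]$. For any $c>0$,
$$\mathbb E(2cW-W^2)\le\sup_{\ell>0}\frac1\ell\int_0^\ell(2cy-y^2)_+\,dy=\frac34c^2.$$
Taking $c=\frac43\mathbb EW$ gives $(\mathbb EW)^2\le3\operatorname{Var}W$. Finally, $\tau-\mathbb EX\le\mathbb EW$ and $\operatorname{Var}W\le\sigma^2$. ∎

Lemmas 5 and 6, together with (9), give our main result.

**Theorem 2.** *In every network of Section II,*
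$$\Delta^*\le q\le\mathcal A^*\le\tau\le\min\Big\{\frac{e}{e-1}\,q,\ \ 2\Delta^*,\ \ \Delta^*+\sqrt3\,\sigma\Big\}.$$
*Moreover, $\mathcal A^*=\Delta^*$ if and only if $X$ is exponential.*

*Proof.* Only the equality case remains. Necessity follows from the equality case of (9). If $X$ is exponential, then $\Lambda\ge f(0)=1/\Delta^*$, and so $\tau\le\Delta^*$. ∎

In particular, $\mathcal A^*/\Delta^*\to1$ along any sequence of networks with $\sigma/\Delta^*\to0$. For the tandem of [3], $X$ is a sum of independent exponentials. The central limit theorem then determines $q$ to second order, since the standard normal $(1-1/e)$-quantile exceeds $0.337$.

**Corollary 2.** *For $N$ exponential servers in tandem with Poisson arrivals, every policy has mean PAoI at least $1/\lambda+\sum_i1/\mu_i$. If $\lambda$ and all the $\mu_i$ equal $\mu$, then as $N\to\infty$,*
$$(0.337-o(1))\sqrt N\le\mu\mathcal A^*-(N+1)\le\sqrt{3(N+1)}.$$

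## V. Peak Age under the Preemptive Policy

In this section we remove the deadline. By (1), the mean PAoI of preemptive LGFS is
$$\bar{\mathcal A}_{\rm P}=\frac1\theta\Big(1+\int x\,d\Lambda(x)\Big),$$
which is finite by (7). To control the contribution of stale updates, we first bound the hazard rate in terms of the number of links.

**Lemma 7.** *For $x>0$, $\;x\,h(x)\le H(x)+\sqrt{2mH(x)}$.*

*Proof.* Let $\xi_e$ be the link lengths that define $X$. The sum $\Gamma=\sum_e\mu_e\xi_e$ has the Gamma$(m,1)$ distribution. Multiplying all rates by $c$ gives
$$\bar F(cx)=\mathbb E\big[c^me^{-(c-1)\Gamma};\,X>x\big].$$
Differentiating at $c=1$ yields $xh(x)=\mathbb E[\Gamma-m\mid X>x]$. For $0<\eta<1$, Jensen's inequality gives
$$\eta\,xh(x)\le H(x)+\ln\mathbb Ee^{\eta(\Gamma-m)}\le H(x)+\frac{m\eta^2}{2(1-\eta)}.$$
Choose $\eta$ so that $\eta/(1-\eta)=\sqrt{2H(x)/m}$. ∎

**Theorem 3.** *In every network of Section II,*
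$$\Delta^*\le\mathcal A^*\le\bar{\mathcal A}_{\rm P}\le\big(\tfrac12\ln m+4\big)\Delta^*.$$
*For every sufficiently large $m$, there is a network with $m$ links in which $\mathcal A^*\le1$ and*
$$\bar{\mathcal A}_{\rm P}\ge\tfrac12\ln m-3\ln\ln m-5.$$

*Proof.* Write $a=\bar{\mathcal A}_{\rm P}$ and $R=a/\Delta^*\ge1$. The formula for $a$ is equivalent to
$$\Phi(a)=1+\int(x-a)_+\,d\Lambda(x). \tag{10}$$
Hence $a\ge\tau$. Convexity and Lemma 6 then give $\Phi(a)\ge a/\tau\ge R/2$.

Put $z=H(a)+1$. By (7) and integration by parts, the integral in (10) is at most $\int_a^\infty xh(x)f(x)\,dx$. Apply Lemma 7, substitute $y=H(x)$, and use Jensen's inequality to bound this by
$$\int_{z-1}^\infty\big(y+\sqrt{2my}\big)e^{-y}\,dy\le e^{1-z}\big(z+\sqrt{2mz}\big).$$

Convexity of $H$ gives $H(x)\le xH(a)/a$ on $[0,a]$. Thus
$$\Delta^*\ge a\,\frac{1-e^{-H(a)}}{H(a)}\ge\frac az,$$
that is, $z\ge R$. The function $e^{1-z}(z+\sqrt{2mz})$ decreases for $z\ge1$, so
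$$\frac R2\le1+e^{1-R}\big(R+\sqrt{2mR}\big).$$
If $R\ge\frac12\ln m+4$, the right side is at most $1+4e^{-3}+e^{-3}R$, which is less than $R/2$. This contradiction proves the upper bound.

For the example, let $n=m-1$ and $L=\frac12\ln n-3\ln\ln n$. Join $0$ to $d$ by a direct link of rate $1$, and also by a path of $n$ links of rate $n/L$. Using only the direct link gives mean PAoI $1$, so $\mathcal A^*\le1$.

Here $X=\min\{E,X'\}$, where $E$ is a unit exponential and $X'$ is independent of it, with mean $L$ and standard deviation $L/\sqrt n$. For large $n$, Chebyshev's inequality gives
$$H(L-1)\le L,\qquad \mathbb P\big(|X-L|\le2L/\sqrt n\big)\ge\tfrac34e^{-L-1}.$$
The first estimate yields $\Lambda(L-2)\le\Phi(L-1)\le L$. The second, with $f\le\Lambda\le\theta$ and $\ln n\ge2L$, yields
$$\theta\ge\frac{3e^{-L-1}\sqrt n}{16L}=\frac{3(\ln n)^3}{16eL}\ge\frac{L^2}{2}.$$
So at most a fraction $2/L$ of the updates have delay at most $L-2$. Therefore $\bar{\mathcal A}_{\rm P}\ge(L-2)(1-2/L)\ge L-4$, which gives the claim. ∎

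## VI. Numerical Results and Discussion

Consider two servers in tandem with $\lambda=\mu_1=\mu_2=1$. The formulas of [3] give a mean PAoI of $23/6\approx3.83$ with preemption and $29/6\approx4.83$ without it. Here $\Delta^*=3$, and solving $e^{-q}(1+q+q^2/2)=e^{-1}$ gives $q\approx3.26$. Thus the preemptive policy is within $18\%$ of the best achievable with any buffers, any scheduling, and knowledge of the future. For a larger network, $q$ can be estimated by sampling shortest paths, without solving a Markov chain.

The example in Theorem 3 shows that adding a path can lower the age at every instant and yet multiply the mean PAoI by about $\frac12\ln m$. When the direct link has been silent for a time $L$, the long path delivers a rapid succession of stale updates. These occupy little time, but they make up most of the peaks. The deadline removes them.

The same two-branch network with $L=1$ and $n\to\infty$ has $q\to1$ and $\Delta^*\to1-1/e$. So the supremum of $\mathcal A^*/\Delta^*$ over all networks lies between $e/(e-1)$ and $2$. We have not determined its exact value, and we do not claim that the deadline policy is exactly optimal.

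## VII. Conclusion

For any finite network of independent exponential links, we showed that the minimum mean PAoI lies between the minimum mean AoI and twice that value. The two differ by at most $\sqrt3$ standard deviations of the optimal age. Preemption with one deadline meets these bounds, whereas preemption alone can lose a factor of $(\frac12+o(1))\ln m$. The lower bound rests on the Poisson domination of maximum flows in acyclic networks. We leave open whether this domination extends to graphs with cycles and to general increasing events.
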